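# KVAuction: Instance-Optimal ℓ₁ Estimation of Key-Value Statistics with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Protocols for key-value data under local differential privacy (LDP) rely on a padding length or a popularity threshold whose best value depends on the unknown population. We compare protocols with an oracle that is told the whole joint distribution of the users' key sets and may run any fully interactive protocol, against worst-case values. We consider $\ell_1$ error, $d$ keys and $n$ i.i.d. users, with $\epsilon\le1$ and $N=n\epsilon^2\ge4$. For every distribution, we determine the oracle's error up to an absolute constant. We then give KVAuction, which knows nothing about the population, collects one bit per user in $O(\log N)$ rounds, and comes within a factor $O(\sqrt{\log d})$ of the oracle's error plus $1/(d\sqrt N)$. This factor is optimal when $N\ge\log d$. With $r$ rounds the best factor is $O(N^{3/(4r)}\sqrt{\log d})$, and for $d\ge\sqrt N$ it is $\Omega(r^{-3/2}N^{1/(120r)})$. In $\ell_p$ error with $p>1$, every protocol loses a factor $\Omega(\sqrt N)$ on large domains.

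**Index Terms**—Key-value data, local differential privacy, instance optimality, mean estimation, interaction.

## 1 Introduction

Local differential privacy lets a service learn statistics from users who do not trust it. Many of the records of interest are sets of key-value pairs, and these sets are far from uniform.

- **Product ratings.** A few customers rate thousands of products. Most rate a handful, mixing best sellers with obscure items.
- **Software telemetry.** Nearly every device reports a common group of counters, while the remaining counters depend on the installed applications.

A user has one privacy budget to spread over all her pairs. A protocol must therefore decide which pairs to discard and how much noise each key receives. PrivKVM [1] samples a key from the whole domain. PCKV [2] pads or subsamples every set to a common length. Ye et al. [3] object that a good padding length depends on the very distribution being estimated. Their PrivKVM* instead spends a first phase on finding popular keys.

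Two questions remain open in this line of work. What accuracy would be possible if the distribution of key sets were known? And how much of it is lost by not knowing the distribution?

We answer both for $\ell_1$ error. The benchmark is an oracle that knows the joint law of the key sets, including all frequencies, set sizes and co-occurrences. It may use any protocol with any amount of interaction. Throughout, users are i.i.d., $\epsilon\le1$ and $N=n\epsilon^2\ge4$. Our contributions are as follows.

- **The oracle's error (Theorem 6.1).** For every law of key sets, a fixed-point equation gives the oracle's minimax error up to an absolute constant, with no asymptotics. At the fixed point, the noise on each key equals the mass of that key which users must discard.
- **A protocol that matches it (Theorems 6.2 and 7.1).** KVAuction needs no knowledge of the population. It is within $O(\sqrt{\log d})$ of the oracle on every population, apart from an additive term that matters only if users hold fewer than $1/d$ keys on average. The best possible factor is $\Theta(\sqrt{\min\{\log d,N\}})$. The result extends to the mean of any distribution on $[-1,1]^d$, against an oracle that knows the joint law of the coordinates' magnitudes.
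- **The need for iteration and for $\ell_1$ (Theorems 7.2 and 7.3).** For $\sqrt N\le d\le\mathrm{poly}(N)$, a polylogarithmic factor takes $\Theta(\log N/\log\log N)$ rounds, even if users can be queried repeatedly. For $\ell_p$ with $p>1$ and large polynomial $d$, no number of rounds suffices.

Section 2 discusses related work and Section 3 defines the problem. Section 4 recalls existing protocols. Section 5 presents KVAuction, Section 6 analyzes it, and Section 7 proves the remaining lower bounds. Section 8 concludes.

## 2 Related Work

Zhou et al. [4] give nearly optimal $\ell_\infty$ error for sparse vectors under LDP, and Wang et al. [5] give optimal squared error. Zhao et al. [6] add robustness to poisoning. These guarantees hold in the worst case over vectors of a given sparsity.

Instance-dependent guarantees have mostly been studied outside the local model. Amin et al. [7] and Liu et al. [8] compete with the best single bound on user contributions. Huang et al. [9] and Dong et al. [10] adapt one clipping radius to the data. PLAN [11] adapts the noise to coordinate variances. In the local model, Duchi and Ruan [12] develop local minimax theory. Our benchmark ranges over all protocols and uses the entire joint law of the key sets.

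The closest algorithmic ideas come from central-model set union. Gopi et al. [13] steer users away from items that already have enough weight. DP-SIPS [14] repeatedly removes discovered items and is evaluated empirically. Our analysis is in the spirit of primal-dual algorithms for covering [15] and their distributed versions [16].

Duchi and Rogers [17] prove lower bounds for fully interactive LDP. We follow the Fisher information approach of Barnes et al. [18]. Joseph et al. [19] prove a round hierarchy for pointer chasing, and Acharya et al. [20] separate interactive from non-interactive structured estimation. Our round lower bound combines layered instances, as in [16], with matching of low-order marginals, as in statistical query lower bounds [21].

## 3 Preliminaries and Problem Definition

Throughout, $d\ge2$, $0<\epsilon\le1$ and $N=n\epsilon^2\ge4$. The letters $c,C$ denote positive absolute constants.

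### 3.1 Local Differential Privacy

A protocol has finitely many rounds. In each round every user may send a message from a finite set. The message may depend on her record, her private randomness, the public randomness and all earlier rounds.

**Definition 1.** A protocol is $\epsilon$-LDP if, for each value of the public randomness, changing one record changes the probability of each transcript by a factor of at most $e^\epsilon$.

Fix the public randomness. The probability of a possible transcript $\tau$ factorizes as

$$\Pr[\tau\mid X_1,\dots,X_n]=\prod_i q_i(\tau|X_i),\qquad q_i(\tau|X)\le e^\epsilon q_i(\tau|X').\tag{1}$$

The same holds for the first $j$ rounds of a transcript. We often use $e^\epsilon-1\le2\epsilon$.

### 3.2 Randomized Response for Vectors

We use a public-coin form of the mechanism of Duchi et al. [22], called VRR. A user holds $w$ with $\|w\|_2\le1$, and $g$ is a fresh public standard Gaussian vector. She sends $\beta\in\{\pm1\}$ with mean $\tanh(\epsilon/2)\,\|w\|_2\,\mathrm{sign}\langle g,w\rangle$. The collector forms $Z=\sqrt{\pi/2}\,\beta g/\tanh(\epsilon/2)$.

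**Lemma 3.1.** VRR is $\epsilon$-LDP, $\mathbb EZ=w$, and $|Z_k|\le3|g_k|/\epsilon$.

PROOF. Both outputs have probability in $[1/(1+e^\epsilon),\,e^\epsilon/(1+e^\epsilon)]$. For $w\ne0$ we have $\mathbb E[g\,\mathrm{sign}\langle g,w\rangle]=\sqrt{2/\pi}\,w/\|w\|_2$. Finally, $\tanh(\epsilon/2)\ge0.46\epsilon$. □

### 3.3 Problem Definition

A record is a pair $X=(x,v)$ with $x\in[0,1]^d$ and $|v_k|\le x_k$. We call $x$ the *envelope*. For key-value data, $x$ is the indicator of the user's key set and $v$ lists her values. For an arbitrary vector $v\in[-1,1]^d$, one can take $x=|v|$.

Records are i.i.d. from a population $P$, with arbitrary dependence inside a record. Let $\mu$ be the law of $x$. The targets are the frequencies $f=\mathbb Ex$ and the sums $\theta=\mathbb Ev$.

**Definition 2.** The *oracle error* is

$$R^*(\mu)=\inf_{\text{protocols}}\ \sup_{P\text{ with envelope law }\mu}\mathbb E\|\hat\theta-\theta\|_1,$$

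where the infimum is over all $\epsilon$-LDP protocols with $n$ users. The protocol may depend on $\mu$.

**Definition 3.** The *competitive ratio* $\rho_r$ is the infimum of all $\rho$ for which a single $r$-round $\epsilon$-LDP protocol satisfies, for every $P$,

$$\mathbb E\|\hat\theta-\theta\|_1\le\rho\Big(R^*(\mu)+\frac1{d\sqrt N}\Big).$$

We write $\rho_\infty=\inf_r\rho_r$.

This covers the usual key-value statistics.

- **Mean estimation.** Let $\Psi_k=\theta_k/f_k$. Let $\hat\Psi_k$ be $\hat\theta_k/\hat f_k$ clipped to $[-1,1]$, or $0$ if $\hat f_k\le0$. Then $f_k|\hat\Psi_k-\Psi_k|\le|\hat\theta_k-\theta_k|+3|\hat f_k-f_k|$. The oracle knows $f$, so its minimax value of $\sum_kf_k|\hat\Psi_k-\Psi_k|$ is $R^*(\mu)$. Our guarantee therefore applies to the frequency-weighted error of the means.
- **Multi-bucket aggregation** [3]. Treat each (key, bucket) pair as a key, and rescale each bucket to $[-1,1]$. Then $f$ gives the bucket counts and $\Psi$ the bucket means. The oracle now knows the joint law of these pairs.

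## 4 Existing Key-Value Perturbation with LDP

PCKV [2] uses the padding-and-sampling method of [23] in one round. PrivKVM* [3] uses two rounds and restricts the second to popular keys. Its virtual iterations are post-processing. In each round, both protocols treat the eligible keys alike.

This can be wasteful. Suppose every user holds $L$ of $M$ popular keys and one of $M'$ rare keys. Scaling all values by $1/\sqrt{L+1}$ and applying VRR gives error of order $(M+M')\sqrt{L/N}$. Scaling the popular values by $1/\sqrt{2L}$ and the rare one by $1/\sqrt2$ gives order $(M\sqrt L+M')/\sqrt N$.

So popular keys should absorb more noise, which frees budget for the others. The right noise for one key then depends on the noise for all keys held with it.

## 5 KVAuction

### 5.1 Key Idea

The collector publishes a noise level $\sigma_k$ for each key. A key with more noise consumes less of a user's budget. Each user works out which part of her record does not fit in her budget, and privately *bids* that part. The collector raises each noise level by the bids it detects.

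Bids are collected in rounds of geometrically growing size. The last round collects the values.

### 5.2 A Budgeted Perturbation Protocol

Given $x$ and $\sigma\in[0,\infty)^d$, define

$$t=\inf\Big\{t'>0:\sum_{k:x_k>0}\frac{x_k^2}{\sigma_k^2+t'x_k}\le N\Big\},\qquad h_k=\frac{t\,x_k^2}{\sigma_k^2+t\,x_k},\qquad y_k=x_k-h_k,\tag{2}$$

with $h_k=0$ when $x_k=0$. The user can report the part $y$, and her bid is $h$.

**Lemma 5.1.**

(a) $0\le h_k\le x_k$ and $\sum_kh_k=Nt$.

(b) $y_k=0$ if $\sigma_k=0$, and $\sum_{k:\sigma_k>0}y_k^2/\sigma_k^2\le N$.

(c) $t$ and $h$ are continuous and nonincreasing in $\sigma$.

PROOF. Assume $x\ne0$, and let $F(t',\sigma)$ be the sum in (2). It is continuous for $t'>0$, strictly decreasing in $t'$, and nonincreasing in $\sigma$. If $t>0$ then $F(t,\sigma)=N$. If $t=0$ then $\sigma_k>0$ on the support of $x$, $h=0$ and $F(0,\sigma)\le N$. This gives (a).

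Part (b) follows from $y_k=x_k\sigma_k^2/(\sigma_k^2+tx_k)$.

We have $F(t',\sigma)<N$ for $t'>t$, and $F(t',\sigma)>N$ for $0<t'<t$. These strict inequalities persist near $\sigma$, so $t$ is continuous. Monotonicity of $t$, and then of $h$, is immediate. Continuity of $h$ is clear where $t>0$, and follows from $h_k\le Nt$ where $t=0$. □

In the budgeted perturbation protocol BPP, a user applies VRR to

$$w_k=\frac{v_ky_k}{x_k\sigma_k\sqrt N},$$

with $w_k=0$ if $y_k=0$. By Lemma 5.1(b), $\|w\|_2\le1$. The estimate $\hat\theta_k$ is $\sigma_k\sqrt N$ times the average of $Z_k$.

**Lemma 5.2.** With $n'$ users, BPP satisfies

$$\mathbb E\|\hat\theta-\theta\|_1\le3\sqrt{n/n'}\,\|\sigma\|_1+\mathbb E\|h\|_1.$$

The same bound holds for $f$ if users report $x$ in place of $v$.

PROOF. The bias of $\hat\theta_k$ is at most $\mathbb Eh_k$. By Lemma 3.1, its standard deviation is at most $3\sigma_k\sqrt{N/(n'\epsilon^2)}$. □

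### 5.3 Collector-Side Aggregation

Large bids can only be measured coarsely, so we keep them apart from small ones. Let

$$s_b=\frac{2^b}{d^2\sqrt N},\qquad b=0,\dots,B,\qquad B=\lceil\tfrac52\log_2d\rceil.$$

Then $\sqrt{d/N}\le s_B\le2\sqrt{d/N}$. The *band* of a pair $(x,k)$ is the least $b$ with $tx_k\le s_b^2$. It exists because $t\le d/N$.

The user's bid vector has entry $w_{k,b}=h_k/(s_b\sqrt N)$ when $b$ is the band of $(x,k)$, and zero otherwise. If $t>0$, then

$$\|w\|_2^2\le\sum_{k:x_k>0}\frac{h_k^2}{Ntx_k}\le\sum_k\frac{h_k}{Nt}=1.$$

If $t=0$, then $w=0$. The collector keeps a counter $\hat A_{k,b}$ for each key and band.

### 5.4 Overall Algorithm

Fix $1\le r\le\lceil\log_4N\rceil$, and put

$$\Gamma=\max\{2,N^{1/(2r)}\},\qquad\Delta_j=\Gamma^{j-r},\qquad\lambda=C_0\sqrt{\ln d},$$

where $C_0$ is a large absolute constant.

**Algorithm 1: KVAuction**

1. Set $\sigma^{(1)}=0$ and all counters to $0$.
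2. For $j=1,\dots,r-1$:
   - Broadcast $\sigma^{(j)}$. Each of $n_j=\lceil n\Delta_j/8\rceil$ fresh users applies VRR to her bid vector.
   - Add to $\hat A_{k,b}$ the average of $Z_{k,b}$ multiplied by $\Delta_js_b\sqrt N$.
   - Set $\sigma_k^{(j+1)}=\max\big\{\sigma_k^{(j)},\ \sum_b(\hat A_{k,b}-\lambda s_b)_+\big\}$.
3. Broadcast $\sigma^{(r)}$. Split the remaining users evenly, and run BPP on $v$ in one group and on $x$ in the other.
4. Return $\hat\theta$ and $\hat f$.

Step 2 uses at most $n/8+\log_4n\le3n/8$ users. Hence each group in Step 3 has at least $n/8$ users. Each user uploads one bit, and each broadcast contains $d$ numbers.

## 6 Privacy and Accuracy Analysis

We first characterize the oracle and then compare KVAuction with it.

### 6.1 Analysis of the Oracle

An *equilibrium* for $\mu$ is a vector $\sigma^*$ with

$$\sigma_k^*=\mathbb E_{x\sim\mu}\,h_k(x,\sigma^*)\quad\text{for all }k.\tag{3}$$

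One exists by Brouwer's theorem, since by Lemma 5.1 the right side maps $[0,1]^d$ continuously into itself. Write $t^*,h^*,y^*$ for the quantities (2) at $\sigma^*$, and let

$$K=\|\sigma^*\|_1=\mathbb E\|h^*\|_1=N\,\mathbb Et^*.$$

By Lemma 5.1(b) and Cauchy–Schwarz, $\|y^*\|_1\le\sqrt NK$. Therefore

$$\mathbb E\|x\|_1\le2\sqrt N\,K.\tag{4}$$

**Theorem 6.1.** For every $\mu$ and every equilibrium, $K/45\le R^*(\mu)\le4K$.

For example, for uniformly random sets of $s$ keys, the symmetric equilibrium satisfies $K+NK^2/d^2=s$. This gives the familiar rate $\min\{s,d\sqrt{s/N}\}$.

We use the following form of the van Trees inequality.

**Lemma 6.1.** Let $z_1,z_2,\dots$ be finitely many independent variables with density $\cos^2(\pi z/2)$ on $[-1,1]$. Consider an observation with finitely many outcomes, whose probabilities are positive and smooth in $z$. Let $I_k$ be its Fisher information for $z_k$, averaged over $z$. For estimates $\hat z_k\in[-1,1]$ and weights $p_k\ge0$ summing to one,

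$$\mathbb E\sum_kp_k|\hat z_k-z_k|\ge\frac1{2(\pi^2+\sum_kp_kI_k)}.$$

Side information independent of $z$ is allowed, with $I_k$ averaged over it as well.

PROOF. The prior has Fisher information $\pi^2$. Fix the other coordinates and the side information. The van Trees inequality [24] bounds the mean squared error of $\hat z_k$ below by the reciprocal of $\pi^2$ plus the average information of the observation. Now use $|\hat z_k-z_k|\ge(\hat z_k-z_k)^2/2$ and Jensen's inequality. □

PROOF OF THEOREM 6.1. The upper bound is Lemma 5.2 with $\sigma=\sigma^*$ and $n'=n$.

For the lower bound, assume $K>0$ and ignore keys with $\sigma_k^*=0$. Define $P_z$ as follows. Draw $x\sim\mu$ and set $v_k=x_k\xi_k$. Given $x$, the signs $\xi_k$ are independent with means $z_ka_k$. Here $a_k=h_k^*/(2x_k)\le1/2$, with $a_k=0$ if $x_k=0$. By (3), $\theta_k=z_k\sigma_k^*/2$.

The score of one record for $z_k$ is $\ell_k=a_k\xi_k/(1+z_ka_k\xi_k)$. Given $x$, these scores are independent and centered, with variances at most $\frac43a_k^2$.

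Fix $z$, a transcript $\tau$ and a user $i$. Let $\varphi=q_i(\tau|\cdot)/\mathbb E_zq_i(\tau|\cdot)$, so that $|\varphi-1|\le2\epsilon$. Put $D_{i,k}=\mathbb E_z[\varphi\ell_k]$.

Let $\hat\varphi_k(x)$ be the coefficient of $\varphi-1$ along the normalized score $\ell_k$, conditionally on $x$. Bessel's inequality gives $\sum_k\hat\varphi_k(x)^2\le4\epsilon^2$. By Cauchy–Schwarz on the event $\{t^*>0,\ x_k>0\}$, outside which $a_k=0$,

$$D_{i,k}^2\le\frac13\,\mathbb E\Big[\frac{(h_k^*)^2}{x_k^2t^*}\Big]\,\mathbb E[t^*\hat\varphi_k^2]\le\frac{\mathbb E[t^*\hat\varphi_k^2]}{3\sigma_k^*}.$$

The last step uses $h_k^*/(x_k^2t^*)\le(\sigma_k^*)^{-2}$ and (3). Summing over keys,

$$\sum_k\sigma_k^*D_{i,k}^2\le\frac43\epsilon^2\,\mathbb Et^*=\frac{4K}{3n}.\tag{5}$$

By (1), the score of the transcript is $\sum_iD_{i,k}$, and $D_{i,k}=\mathbb E[\ell_k(X_i)\mid\tau]$. The records are independent given $\tau$. So for $i\ne i'$,

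$$\mathbb E[D_{i,k}D_{i',k}]=\mathbb E[\ell_k(X_i)\ell_k(X_{i'})]=0.$$

Thus (5) gives $\sum_k\sigma_k^*I_k\le4K/3$.

Apply Lemma 6.1 with $p_k=\sigma_k^*/K$ and with $\hat z_k$ equal to $2\hat\theta_k/\sigma_k^*$ clipped to $[-1,1]$. The average error is at least $K/(4(\pi^2+4/3))\ge K/45$. □

### 6.2 Analysis of KVAuction

**Theorem 6.2.** KVAuction is $\epsilon$-LDP. For every population,

$$\mathbb E\big[\|\hat\theta-\theta\|_1+\|\hat f-f\|_1\big]\le C\,N^{3/(4r)}\sqrt{\ln d}\,\Big(R^*(\mu)+\frac1{d\sqrt N}\Big).$$

For $r=\lceil\log_4N\rceil$, the factor is $O(\sqrt{\ln d})$.

By (4) and Theorem 6.1, the additive term is $O(R^*(\mu))$ whenever $\mathbb E\|x\|_1\ge1/d$.

PROOF. Each user runs VRR once, which proves privacy.

Write $t_j$ and $h^{(j)}$ for the quantities (2) at $\sigma^{(j)}$. Both are nonincreasing in $j$, by Lemma 5.1(c). Let $\mathbb E_x$ denote expectation over a fresh $x\sim\mu$, with the run held fixed. Define the total bid and the ideal counters by

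$$\Pi=\sum_{j=1}^r\Delta_j\,\mathbb E_x[Nt_j],\qquad A_{k,b}^{(j)}=\sum_{l\le j}\Delta_l\,\mathbb E_x\big[h_k^{(l)}\mathbf 1\{(x,k)\text{ has band }b\text{ in round }l\}\big].$$

The term $j=r$ of $\Pi$ is used only in the analysis.

**Step 1: the counters.** Let $\hat A^{(j)}_{k,b}$ be the counter after round $j$, and let

$$M=\max_{k,\,b,\,j<r}\frac{|\hat A^{(j)}_{k,b}-A^{(j)}_{k,b}|}{s_b},$$

with $M=0$ if $r=1$. For fixed $(k,b)$, the normalized error is a martingale over the users. By Lemma 3.1, its increments are conditionally sub-Gaussian. Their variance proxies sum to at most

$$C\sum_{j<r}\frac{\Delta_j^2N}{n_j\epsilon^2}\le8C.$$

The maximal inequality and a union bound over at most $d^4$ counters give $\Pr[M>u]\le2d^4e^{-cu^2}$. For large $C_0$, it follows that

$$\mathbb E(M-\lambda)_+\le d^{-3},\qquad\mathbb EM\le\lambda+1.\tag{6}$$

The update rule gives, for every band $b_0$ and every $j<r$,

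$$\sum_{b\le b_0}A^{(j)}_{k,b}\le\sigma_k^{(j+1)}+2(\lambda+M)s_{b_0}.\tag{7}$$

It also gives

$$\|\sigma^{(r)}\|_1\le\Pi+2d\,s_B(M-\lambda)_+.$$

Since $\Delta_r=1$, we have $\mathbb E_x\|h^{(r)}\|_1\le\Pi$. By Lemma 5.2 and (6), the expected error is at most

$$C\Big(\mathbb E\Pi+\frac1{d\sqrt N}\Big).\tag{8}$$

It remains to bound $\Pi$. We do so for every run.

**Step 2: one user.** Call $(x,k)$ *underserved* in round $j$ if

$$(\sigma_k^{(j)})^2+t_jx_k<16(\sigma_k^*)^2.$$

Consider a pair with $x_k>0$ that is not underserved. If $y_k^*<x_k/2$, then $h_k^{(j)}\le x_k\le2h_k^*$. Otherwise $\sigma^*_k>0$ and

$$h_k^{(j)}\le\frac{t_j\,(2y_k^*)^2}{16(\sigma_k^*)^2}.$$

By Lemma 5.1(b), the terms of the second kind sum to at most $Nt_j/4$. Since $Nt_j=\sum_kh_k^{(j)}$, we obtain

$$\tfrac34Nt_j\le2\|h^*\|_1+\sum_{k\text{ underserved}}h_k^{(j)}.\tag{9}$$

**Step 3: one key.** For $j\ge2$, call $x$ *steady* in round $j$ if $t_j>t_{j-1}/(4\Gamma)$. Let

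$$V_k=\sum_{j=2}^r\Delta_j\,\mathbb E_x\big[h_k^{(j)}\mathbf 1\{x\text{ steady and }(x,k)\text{ underserved in round }j\}\big].$$

Let $J\ge2$ be the last round with $\sigma_k^{(J)}<4\sigma_k^*$. If there is no such round, then $V_k=0$. Otherwise only rounds $j\le J$ contribute.

A contributing pair in round $j$ satisfies

$$\Delta_jh_k^{(j)}\le\Gamma\,\Delta_{j-1}h_k^{(j-1)},\qquad t_{j-1}x_k<64\,\Gamma(\sigma_k^*)^2.$$

Let $b_0$ be the least band with $s_{b_0}\ge8\sqrt\Gamma\sigma_k^*$, or $B$ if there is none. The pair had band at most $b_0$ in round $j-1$, and $s_{b_0}\le s_0+16\sqrt\Gamma\sigma_k^*$. By (7),

$$V_k\le\Gamma\sum_{b\le b_0}A^{(J-1)}_{k,b}\le\Gamma\Big(4\sigma_k^*+2(\lambda+M)\big(s_0+16\sqrt\Gamma\,\sigma_k^*\big)\Big).\tag{10}$$

**Step 4: summing.** We split $\Pi$ into three parts.

- Round 1 contributes at most $\Delta_1\mathbb E\|x\|_1\le2\Gamma K$, by (4) and $\Gamma^r\ge\sqrt N$.
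- A user who is not steady in round $j\ge2$ has $\Delta_jNt_j\le\frac14\Delta_{j-1}Nt_{j-1}$. Such terms contribute at most $\Pi/4$.
- For steady users we apply (9) and $\sum_j\Delta_j\le2$.

Hence

$$\Pi\le2\Gamma K+\frac\Pi4+\frac43\Big(4K+\sum_kV_k\Big).$$

With (10) this gives $\Pi\le C\,\Gamma^{3/2}(1+\lambda+M)(K+ds_0)$. Take expectations and use (6), (8), $ds_0=1/(d\sqrt N)$, $\Gamma\le2N^{1/(2r)}$ and $K\le45R^*(\mu)$. □

## 7 Optimality Evaluation

We evaluate the guarantee through lower bounds rather than experiments. They hold for all protocols of Definition 1, and they use only key-value populations.

### 7.1 Impact of the Domain Size

**Theorem 7.1.** $\rho_\infty=\Theta\big(\sqrt{\min\{\ln d,N\}}\big)$.

The lower bound reflects the cost of identifying one heavy key [25]. We include a proof that covers full interaction.

PROOF. Theorem 6.2 gives $\rho_\infty=O(\sqrt{\ln d})$. By (4), the estimate $\hat\theta=0$ gives $\rho_\infty=O(\sqrt N)$.

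Let $\gamma=\frac18\sqrt{\min\{\ln d,N\}/N}$. Under $P_0$, all records are empty. Under $P_k$, a user holds the single pair $\langle k,1\rangle$ with probability $\gamma$ and nothing otherwise. An oracle that knows $k$ has error at most $3/\sqrt N$.

By (1), the likelihood ratio of the transcript under $P_k$ against $P_0$ is $\prod_i(1+\gamma u_i)$, where $u_i=u_i(\tau)$ satisfies $|u_i|\le2\epsilon$. We have

$$(1+\gamma u_i)^2\le(1+2\gamma u_i)\,e^{8\gamma^2\epsilon^2}.$$

The product $\prod_i(1+2\gamma u_i)$ is itself a likelihood ratio, so it has mean one under $P_0$. Hence the second moment of the original ratio is at most $e^{8N\gamma^2}\le d^{1/8}$.

The events $E_k=\{\|\hat\theta-\gamma e_k\|_1<\gamma\}$ are disjoint. By Cauchy–Schwarz,

$$\frac1d\sum_kP_k(E_k)\le\frac1d\sum_k\sqrt{d^{1/8}P_0(E_k)}\le d^{-7/16}<\frac34.$$

So the expected error is at least $\gamma/4$ under some $P_k$. □

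### 7.2 Impact of the Number of Rounds

**Theorem 7.2.** If $d\ge\sqrt N$, then $\rho_r\ge c\,r^{-3/2}N^{1/(120r)}$ for every $r\ge1$.

Together with Theorem 6.2, this shows that $\Theta(\log N/\log\log N)$ rounds are necessary and sufficient for a polylogarithmic ratio when $\sqrt N\le d\le\mathrm{poly}(N)$. In particular, one-round and two-round protocols lose a power of $N$. All users in the construction hold the same known number of keys, so knowing the set sizes does not help.

The population has $r$ layers of users, each with its own popular keys. Each layer cancels the low-order statistics of the next. As a result, one round reveals only one layer.

PROOF. Let $G=\lfloor N^{1/(120r)}\rfloor$. If $G$ is below a large absolute constant $G_0$, the claim follows from Theorem 7.1. Otherwise set

$$L=G^2,\quad a=\lceil N^{1/3}\rceil,\quad d_0=LGa,\quad\delta=G^{-16},\quad\alpha=\frac{d_0G}{2\sqrt{rN}}.$$

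Then $d_0\le\sqrt N\le d$. Since $N^{1/6}\ge G^{20r}$, we also have $\alpha\le G^4N^{-1/6}\le\delta^r$. We write $\nu(\varphi)$ for the integral of $\varphi$ against a signed measure $\nu$.

**Step 1: the population.** Split $d_0$ keys into $L$ blocks of size $Ga$. A record has one key from each block, with value $\pm1$. Let $u_{0,l}$ be the uniform law on the key-value pairs of block $l$.

For each layer $j\le r$ and block $l$, choose an independent uniform set $S_{j,l}$ of $a$ keys in that block. Write $S_j=(S_{j,l})_l$. Let $u_{j,l}$ be uniform on $S_{j,l}\times\{\pm1\}$, so that $u_{j,l}\le Gu_{0,l}$.

Let $W_j$ be the law of a record that draws three random blocks from $u_{0,l}$ and the other blocks from $u_{j,l}$.

Draw $z\in[-1,1]^{d_0}$ from the prior of Lemma 6.1. On block $l$, define the signed measure $\zeta_l(k,v)=z_kv/(2Ga)$. It has mass zero, and $|\zeta_l|\le u_{0,l}$. Put

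$$Q_z=\frac1L\sum_l\zeta_l\otimes\bigotimes_{l'\ne l}u_{0,l'}.$$

Let $R_{j,l}$ map a signed measure $\nu$ on block $l$ to $\nu(1)u_{j,l}$, and define

$$T_j=\sum_{I\subseteq[L],\,|I|\le3}\ \bigotimes_{l\in I}(1-R_{j,l})\otimes\bigotimes_{l\notin I}R_{j,l}.$$

The same sum over all $I$ is the identity. Hence $T_j$ preserves total mass and one-block marginals.

Apply $T_j$ to one of the product measures making up $W_{j+1}$ or $Q_z$. There are at most $L^3$ terms. Each is bounded in absolute value by $G^3$ times one of the $\binom L3$ components of $W_j$. Therefore

$$|T_jW_{j+1}|\le G^{15}W_j,\qquad|T_rQ_z|\le G^{15}W_r.\tag{11}$$

Define

$$\begin{aligned}P&=\sum_{j<r}\delta^{j-1}\big(W_j-\delta T_jW_{j+1}\big)+\big(\delta^{r-1}W_r+\alpha T_rQ_z\big)\\&=W_1+\sum_{j<r}\delta^j(1-T_j)W_{j+1}+\alpha T_rQ_z.\end{aligned}$$

By (11), each bracket in the first line is nonnegative. The second line shows that $P$ has mass one and that $\theta_k=\alpha z_k/d_0$.

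**Step 2: the oracle.** At most $rd_0/G$ keys lie in the sets $S_{j,l}$. By (11), each user holds at most three other keys. Scale the values of the former keys by $1/\sqrt{2L}$ and of the latter by $1/\sqrt6$, and apply VRR. This gives

$$R^*(\mu)\le C\,r\,d_0/\sqrt N.\tag{12}$$

**Step 3: the hidden layers.** For $j\le r$, let

$$P^{(j)}=W_1+\sum_{j'<j}\delta^{j'}(1-T_{j'})W_{j'+1}+\alpha Q_z,$$

$$\mathcal E_j=P-P^{(j)}=\sum_{j\le j'<r}\delta^{j'}(1-T_{j'})W_{j'+1}-\alpha(1-T_r)Q_z.$$

The signed measure $P^{(j)}$ has mass one and depends only on $S_1,\dots,S_j$ and $z$. The remainder $\mathcal E_j$ has mass zero and depends only on $S_j,\dots,S_r$ and $z$. By (11), its total variation norm is at most $4/G$.

We claim that for fixed $z$ and fixed $\varphi$ with $|\varphi|\le1$,

$$\mathbb E\big[\mathcal E_j(\varphi)^2\big]\le N^{-7/6}.\tag{13}$$

Take a component $\bigotimes_l\nu_l$ of $W_{j'+1}$. Expand its image under $1-T_{j'}$ over the sets $I$ with $|I|\ge4$, and group these sets by their four smallest elements. This gives at most $L^4$ product measures. Each has four factors $\eta_l=\nu_l-u_{j',l}$, and its other factors are probability measures. Factors on different blocks are independent.

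Each $\eta_l$ is centered. By the variance bound for sampling without replacement,

$$\mathbb E\,\eta_l(\psi)^2\le\frac2a\,u_{0,l}(\psi^2)\quad\text{for every }\psi.$$

So its covariance operator on $L^2(u_{0,l})$ has norm at most $2/a$. These norms multiply over independent factors. Conditioning on the other factors, each product applied to $\varphi$ has root mean square at most $4/a^2$.

For a component of $Q_z$, the set $I$ must contain the block carrying $\zeta_l$. Grouping by the three smallest other elements gives at most $L^3$ products, each with root mean square at most $a^{-3/2}$.

By Minkowski's inequality, the root mean square of $\mathcal E_j(\varphi)$ is at most

$$\frac{8\delta L^4}{a^2}+\frac{\alpha L^3}{a^{3/2}}\le8G^{-8}N^{-2/3}+\tfrac12G^{10}N^{-2/3}\le N^{-7/12}.$$

This proves (13).

**Step 4: a surrogate experiment.** Fix an $r$-round protocol and a reference record $X_0$. Consider user $i$ in round $j$, given the earlier rounds.

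Let $w(X)$ be her factor in (1) for the first $j-1$ rounds, divided by its value at $X_0$. Define $w_m(X)$ in the same way after she also sends message $m$. Both functions take values in $[e^{-\epsilon},e^\epsilon]$. Let $\kappa(m)$ be the conditional probability of $m$ for record $X_0$. Then $\sum_m\kappa(m)w_m=w$.

In the real experiment, the messages of round $j$ are conditionally independent, with laws

$$p(m)=\kappa(m)\,P(w_m)/P(w).$$

In the surrogate experiment we use instead

$$p'(m)=\kappa(m)\,P^{(j)}(w_m)/P^{(j)}(w).$$

Since $\mathcal E_j$ has norm at most $4/G$, all four integrals lie between positive absolute constants. So $p'$ is a probability law, and

$$\mathrm{KL}(p'\|p)\le\chi^2(p'\|p)\le C\sum_m\kappa(m)\big(\mathcal E_j(w_m-1)^2+\mathcal E_j(w-1)^2\big).$$

In the surrogate, the first $j-1$ rounds and $z$ are jointly independent of $S_j,\dots,S_r$. Thus (13) applies to $(w-1)/(2\epsilon)$ and $(w_m-1)/(2\epsilon)$.

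By the chain rule, the divergence of the surrogate from the real experiment, including $z$ and all the sets, is at most

$$C\,rn\epsilon^2N^{-7/6}=C\,rN^{-1/6}\le C/G.\tag{14}$$

**Step 5: error in the surrogate.** Reveal all the sets to the estimator. The parameter $z$ enters $P^{(j)}$ only through $\alpha Q_z$.

For key $k$ in block $l$, let $\chi_k(X)$ be $\sqrt{Ga}$ times the value of $k$ in $X$, or zero if $k$ is absent. These functions are centered and orthonormal under $\bigotimes_lu_{0,l}$. Moreover,

$$\frac{\partial}{\partial z_k}P^{(j)}(w)=\frac{\alpha}{L\sqrt{Ga}}\,\langle w-1,\chi_k\rangle.$$

By Bessel's inequality, the squares of these derivatives sum to at most $4\alpha^2\epsilon^2/(Ld_0)$. The same holds for $w_m$.

The scores of successive messages are martingale differences. Hence

$$\sum_kI_k\le\frac{C\,rn\,\alpha^2\epsilon^2}{Ld_0}\le Cd_0.$$

Let $\hat z_k$ be $d_0\hat\theta_k/\alpha$ clipped to $[-1,1]$. Lemma 6.1 gives $\mathbb E\|\hat z-z\|_1\ge cd_0$ in the surrogate.

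This loss is at most $2d_0$. By (14) and Pinsker's inequality, its mean in the real experiment is at least $cd_0/2$ once $G_0$ is large. So for some choice of the sets and of $z$,

$$\mathbb E\|\hat\theta-\theta\|_1\ge\frac{c\,\alpha}2=\frac{c\,d_0G}{4\sqrt{rN}}.$$

Comparing with (12) proves the theorem. □

### 7.3 Impact of the Error Measure

Mean squared error is the usual measure in experiments [2], [3]. It admits no comparable guarantee.

**Theorem 7.3.** Let $1<p\le\infty$ and $d^{1-1/p}\ge(50N)^{3/2}$. For every $\epsilon$-LDP protocol there is a key-value population on which its expected $\ell_p$ error is at least $1/20$, while the oracle's $\ell_p$ error is at most $4/\sqrt N$.

PROOF. Let $\nu=25N/d\le1/2$. Under $P_0$, each key is held independently with probability $\nu$, with value $1$. Let $P_k$ be the mixture of $P_0$, with weight $3/4$, and of $P_0$ conditioned on holding $k$, with weight $1/4$.

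For either population, the oracle estimates key $k$ by VRR and outputs zero elsewhere. Its error is at most $3/\sqrt N+\nu d^{1/p}\le4/\sqrt N$.

The likelihood ratio of the transcript is $\prod_i(1+u_{i,k}/4)$, where

$$u_{i,k}=\frac{\mathbb E_0[q_i(\tau|X)\mid x_k=1]}{\mathbb E_0\,q_i(\tau|X)}-1.$$

Each $u_{i,k}$ has mean zero under $P_0$, and $|u_{i,k}|\le2$. Bessel's inequality gives $\sum_ku_{i,k}^2\le4\epsilon^2/\nu$ for every transcript.

We have $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$. So the divergence of the transcript under $P_0$ from that under $P_k$, averaged over $k$, is at most $N/(4\nu d)=1/100$.

For some $k$, the two transcript laws are therefore within total variation distance $0.08$, while the two values of $\theta_k$ differ by at least $1/8$. On one of the two populations, the expected error is at least $0.92/16>1/20$. □

## 8 Conclusion

For $\epsilon\le1$ and $\ell_1$ error, the equilibrium (3) determines the accuracy attainable with full knowledge of the distribution of key sets. Not knowing that distribution costs a factor $\Theta(\sqrt{\min\{\log d,N\}})$, in the sense of Definition 3. A logarithmic number of rounds attains this factor, and on large domains no constant number of rounds does.

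The constants $3/4$ and $1/120$ in the round exponents do not match. Large privacy budgets, shorter broadcasts, and the unweighted error of the per-key means also remain open.

## References

[1] Q. Ye, H. Hu, X. Meng, and H. Zheng, "PrivKV: Key-value data collection with local differential privacy," in *S&P*, 2019.

[2] X. Gu, M. Li, Y. Cheng, L. Xiong, and Y. Cao, "PCKV: Locally differentially private correlated key-value data collection with optimized utility," in *USENIX Security*, 2020.

[3] Q. Ye et al., "PrivKVM*: Revisiting key-value statistics estimation with local differential privacy," *IEEE TDSC*, vol. 20, no. 1, pp. 17–35, 2023.

[4] M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, and E. Shi, "Locally differentially private sparse vector aggregation," in *S&P*, 2022.

[5] S. Wang et al., "Differentially private numerical vector analyses in the local and shuffle model," arXiv:2304.04410, 2023.

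[6] P. Zhao et al., "Robust estimation of sparse numerical vectors under local differential privacy," arXiv:2607.27815, 2026.

[7] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii, "Bounding user contributions: A bias-variance trade-off in differential privacy," in *ICML*, 2019.

[8] Y. Liu, A. T. Suresh, W. Zhu, P. Kairouz, and M. Gruteser, "Algorithms for bounding contribution for histogram estimation under user-level privacy," in *ICML*, 2023.

[9] Z. Huang, Y. Liang, and K. Yi, "Instance-optimal mean estimation under differential privacy," in *NeurIPS*, 2021.

[10] W. Dong, Q. Luo, G. Fanti, E. Shi, and K. Yi, "Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy," arXiv:2403.10116, 2024.

[11] M. Aumüller, C. J. Lebeda, B. Nelson, and R. Pagh, "PLAN: Variance-aware private mean estimation," *PoPETs*, 2024.

[12] J. C. Duchi and F. Ruan, "The right complexity measure in locally private estimation: It is not the Fisher information," *Annals of Statistics*, 2024.

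[13] S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi, and S. Yekhanin, "Differentially private set union," in *ICML*, 2020.

[14] M. Swanberg, D. Desfontaines, and S. Haney, "DP-SIPS: A simpler, more scalable mechanism for differentially private partition selection," *PoPETs*, 2023.

[15] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem," *Journal of Algorithms*, 1981.

[16] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: Lower and upper bounds," *Journal of the ACM*, 2016.

[17] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *COLT*, 2019.

[18] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE JSAIT*, 2020.

[19] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," in *SODA*, 2020.

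[20] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "The role of interactivity in structured estimation," in *COLT*, 2022.

[21] V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," in *STOC*, 2015.

[22] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *JASA*, 2018.

[23] T. Wang, N. Li, and S. Jha, "Locally differentially private frequent itemset mining," in *S&P*, 2018.

[24] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[25] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," in *STOC*, 2015.
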